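Claude

*Autonomous unpublished manuscript*

MSC2020: 90C26, 90C30, 90C60

# EXACT CONJUGACY IN THREE OR MORE VARIABLES: AN $O(\varepsilon^{-3})$ ITERATION BOUND AND A LOWER BOUND OF ORDER $\varepsilon^{-3+2/n}$

We ask how many iterations are needed to reach $\|\nabla f\|\le\varepsilon$ when the search directions must satisfy the sufficient descent and conjugacy conditions. The objective is a possibly nonconvex function of $n\ge3$ variables with a Lipschitz gradient and a bounded level set. We modify the hybrid DY/HZ direction of Hafaidia, Guebbai, Al-Baali and Ghiat, and use strong Wolfe steps whose constants are scaled by $\varepsilon/\|g_k\|$. The resulting algorithm satisfies both conditions at every iteration and stops after $O(\varepsilon^{-3})$ iterations, with a constant independent of $n$. Conversely, every deterministic rule that produces conjugate descent directions needs $\Omega(\varepsilon^{-3+2/n})$ iterations for some function and some choice of exact Wolfe steps. Hence 3 is the least exponent valid in all dimensions. With fixed Wolfe constants the algorithm still converges, but no such rule has a uniform iteration bound.

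*Keywords:* unconstrained optimization, conjugate gradient methods, conjugacy condition, sufficient descent condition, worst-case complexity.

## Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{0.1}$$

use only a few vectors of storage and compute iterates

$$x_{k+1}=x_k+\alpha_kd_k.\tag{0.2}$$

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta_k\alpha_kg_k^\top d_k,\tag{0.3}$$

$$|g_{k+1}^\top d_k|\le-\sigma_kg_k^\top d_k.\tag{0.4}$$

Fix $0<\delta<\sigma<1$ with $\delta\le\frac12$, and a tolerance $\varepsilon>0$. We call the line search *standard* if $(\delta_k,\sigma_k)=(\delta,\sigma)$. We call it *scaled* if

$$\delta_k=\frac{\delta\varepsilon}{\|g_k\|},\qquad\sigma_k=\frac{\sigma\varepsilon}{\|g_k\|}.\tag{0.5}$$

While $\|g_k\|>\varepsilon$, both kinds of step exist along every descent direction of a smooth function that is bounded below [19, Lemma 3.1]. A step is called *exact* if $g_{k+1}^\top d_k=0$.

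Two properties of linear conjugate gradients [2] are commonly sought in the nonlinear case. They are the sufficient descent and conjugacy conditions

$$g_{k+1}^\top d_{k+1}=-\|g_{k+1}\|^2,\qquad y_k^\top d_{k+1}=0.\tag{0.6}$$

Hafaidia, Guebbai, Al-Baali and Ghiat [1] obtain (0.6), up to a positive scaling, by combining the Dai–Yuan (DY) and Hager–Zhang (HZ) directions [3, 4]. They use the combination when $\|g_{k+1}\|^2\ge\sigma|g_k^\top g_{k+1}|+\hat\sigma$, where $\hat\sigma>0$ is fixed, and the HZ direction otherwise. Their Theorem 1 asserts that $\liminf\|g_k\|=0$ for functions with a bounded level set and a Lipschitz gradient. It gives no rate, and conjugacy is no longer imposed once $\|g_{k+1}\|^2<\hat\sigma$.

The proof in [1] also infers $\alpha_k\|d_k\|\to0$ from (0.3), which is not valid in general. With exact steps, both branches of that method give the Hestenes–Stiefel direction. In the planar examples of Powell [5] and Dai [6], this direction cycles under Wolfe steps with small $\delta$, and the steps do not shrink. Diao [7] has recently shown failure for all Wolfe constants, with unbounded iterates. Nothing below relies on Theorem 1 of [1].

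The established convergence theorems for nonconvex functions relax conjugacy, for example by truncating the conjugate gradient parameter or by restarting [4, 8–10]. Suitable restarts give the $O(\varepsilon^{-2})$ iteration bound of steepest descent [11, 12], which is optimal for first-order methods in high dimension [13]. We know of no published iteration bound for nonconvex functions that keeps (0.6) at every iteration. We prove one and show that its exponent cannot be lowered uniformly in the dimension.

Section 1 describes an algorithm for $n\ge3$. Section 2 shows that, under the hypotheses of [1] and with the scaled search, it keeps (0.6) and stops in $O(\varepsilon^{-3})$ iterations. Section 3 gives the lower bound $\Omega(\varepsilon^{-3+2/n})$ for all deterministic conjugate direction rules. It also shows that the standard search allows no uniform bound. Section 4 lists what remains open.

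Several ideas are borrowed. That short steps shorten the next direction is the principle of Gilbert and Nocedal [8]. Moving almost perpendicularly to the radius, so that squared steplengths accumulate, is the strategy of the games of Spencer [14] and Kohn and Serfaty [15]. The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [16], together with nearly parallel gradients of varying size as in [5].

## § 1. A conjugate gradient algorithm with exact conjugacy

Let $n\ge3$. Throughout §§ 1 and 2 we write $(t)_+=\max(t,0)$ and

$$u_k=\frac{d_k}{\|d_k\|},\quad\ell_k=\|x_{k+1}-x_k\|,\quad\omega_k=\frac{\|g_k\|}{\|d_k\|},\quad a_k=\frac{\|y_k\|}{\|g_k\|},$$

$$X_k=x_k-x_1,\quad R_k=\max_{j\le k}\|X_j\|,\quad\xi_k=X_k^\top u_k.$$

When $g_k^\top d_k=-\|g_k\|^2$, the number $\omega_k\in(0,1]$ is the cosine of the angle between $d_k$ and $-g_k$. We use the constants

$$\Lambda=\frac2{1-\sigma},\qquad a_0=\frac{(1-\sigma)^2}4,$$

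and a parameter $\Gamma\ge4\Lambda$.

The hybrid direction of [1], with descent constant 1, is

$$\hat d_{k+1}=-\eta_kg_{k+1}+\beta_kd_k,\qquad\eta_k=\frac{\|g_{k+1}\|^2d_k^\top y_k}{\Delta_k},\qquad\beta_k=\frac{\|g_{k+1}\|^2y_k^\top g_{k+1}}{\Delta_k},\tag{1.1}$$

where

$$\Delta_k=\|g_{k+1}\|^2d_k^\top y_k-(d_k^\top g_{k+1})(y_k^\top g_{k+1})=(d_k^\top g_{k+1})(g_k^\top g_{k+1})-\|g_{k+1}\|^2d_k^\top g_k.\tag{1.2}$$

Substitution shows that it solves (0.6) whenever $\Delta_k\ne0$. We keep it unless it points too strongly towards $x_1$. That is, we keep it if

$$\Delta_k\ne0\quad\text{and}\quad X_{k+1}^\top\hat d_{k+1}\ge-\Gamma R_{k+1}\|g_{k+1}\|.\tag{1.3}$$

Otherwise we choose another solution of (0.6). Since $y_k\ne0$ after a Wolfe step, solutions exist exactly when $g_{k+1}$ and $y_k$ are linearly independent. The shortest solution is

$$p=-\frac{\|g_{k+1}\|^2}{\|q\|^2}\,q,\qquad q=g_{k+1}-\frac{y_k^\top g_{k+1}}{\|y_k\|^2}\,y_k.$$

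The solution set is $p+Z$, where $Z=\{g_{k+1},y_k\}^\perp$. We have $p\perp Z$, and $Z\ne\{0\}$ because $n\ge3$.

Let $\nu$ be the norm of the orthogonal projection of $X_{k+1}$ on $Z$. Let $z\in Z$ be the unit vector along this projection, or any unit vector of $Z$ if $\nu=0$. Thus $X_{k+1}^\top z=\nu$. Define

$$d_{k+1}=p-\operatorname{sign}(X_{k+1}^\top p)\,t\,z,\qquad t=\frac{\big(|X_{k+1}^\top p|-\Gamma R_{k+1}\|g_{k+1}\|\big)_+}{\nu+\ell_k/4}.\tag{1.4}$$

**Algorithm 1.**

*Step 1.* Choose $x_1$, $\varepsilon$, $\delta$, $\sigma$ and $\Gamma$. Stop if $\|g_1\|\le\varepsilon$. Otherwise put $d_1=-g_1$ and $k=1$.

*Step 2.* Find $\alpha_k$ by the scaled or the standard search, and compute $x_{k+1}$ from (0.2).

*Step 3.* Stop if $\|g_{k+1}\|\le\varepsilon$.

*Step 4.* (a) If (1.3) holds, put $d_{k+1}=\hat d_{k+1}$. (b) Otherwise, if $g_{k+1}$ and $y_k$ are linearly independent, use (1.4). (c) In the remaining case put $d_{k+1}=-g_{k+1}$.

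*Step 5.* Increase $k$ by one and return to Step 2.

Step 4 takes $O(n)$ operations and does not use a Lipschitz constant. If $\Delta_k\neq0$, it changes the hybrid direction only when the cosine of its angle with $-g_{k+1}$ is below $1/\Gamma$.

On a strictly convex quadratic with exact steps, the algorithm is the linear conjugate gradient method. Indeed, for that method $X_{k+1}^\top g_{k+1}=0$ and $\beta_k>0$. Hence $X_{k+1}^\top\hat d_{k+1}=\beta_k(X_k^\top d_k+\alpha_k\|d_k\|^2)\ge0$ by induction (compare [18]), and (1.3) always holds.

**Lemma 1.** *Every direction of Algorithm 1 satisfies the descent condition in (0.6). In cases (a) and (b) it also satisfies the conjugacy condition. In all cases*

$$\xi_{k+1}\ge-\tfrac14\ell_k-\Gamma R_{k+1}\omega_{k+1},\tag{1.5}$$

*and in case (b)*

$$|\xi_{k+1}|\le\tfrac14\ell_k+\Gamma R_{k+1}\omega_{k+1}.\tag{1.6}$$

*Proof.* The statements about (0.6) hold by construction. Inequality (1.5) follows from (1.3) in case (a), and from $\omega_{k+1}=1$ in case (c). In case (b) we have $t\nu\le|X_{k+1}^\top p|$, so

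$$|X_{k+1}^\top d_{k+1}|=|X_{k+1}^\top p|-t\nu\le\Gamma R_{k+1}\|g_{k+1}\|+\tfrac14\ell_kt.$$

Since $t\le\|d_{k+1}\|$, division by $\|d_{k+1}\|$ gives (1.6), and hence (1.5). □

**Lemma 2.** *Let $\|g_k\|>\varepsilon$ and $\|g_{k+1}\|>\varepsilon$. With either line search,*

$$f(x_k)-f(x_{k+1})\ge\delta\varepsilon\,\omega_k\ell_k,\qquad d_k^\top y_k\ge(1-\sigma)\|g_k\|^2.\tag{1.7}$$

*Moreover,*

$$\Delta_k>0\quad\text{and}\quad0<\eta_k\le\Lambda\tag{1.8}$$

*if the search is scaled, or the step is exact, or $a_k\le a_0$.*

*Proof.* For both searches, $\delta_k\|g_k\|\ge\delta\varepsilon$ and $\sigma_k\le\sigma$. Since $\omega_k\ell_k=\alpha_k\|g_k\|$, this gives (1.7).

For the scaled search, $|d_k^\top g_{k+1}|\le\sigma\varepsilon\|g_k\|\le\sigma\|g_{k+1}\|\|g_k\|$. The second form of (1.2) then gives $\Delta_k\ge(1-\sigma)\|g_k\|^2\|g_{k+1}\|^2$. Also $d_k^\top y_k\le2\|g_k\|^2$, so (1.8) holds.

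For the other two cases we use the identity

$$\frac{\Delta_k}{\|g_{k+1}\|^2d_k^\top y_k}=1-\frac{d_k^\top g_{k+1}}{d_k^\top y_k}\cdot\frac{y_k^\top g_{k+1}}{\|g_{k+1}\|^2}.$$

An exact step gives $\eta_k=1$. In general, the first fraction on the right equals $1-\|g_k\|^2/d_k^\top y_k$, so its modulus is at most $1/(1-\sigma)$. If $a_k\le a_0$, the second has modulus at most $a_0/(1-a_0)\le(1-\sigma)^2/3$. The right side is then at least $2/3$, and (1.8) follows. □

## § 2. Global convergence and the iteration bound

We make the following assumptions, which are implied by those of [1].

**H1.** The level set $S=\{x:f(x)\le f(x_1)\}$ has diameter at most $D<\infty$.

**H2.** The function $f$ is continuously differentiable, and $\|\nabla f(x)-\nabla f(\tilde x)\|\le L\|x-\tilde x\|$ for all $x,\tilde x\in S$.

Put $F=f(x_1)-\min f$ and $\tau=a_0\varepsilon/L$. All iterates lie in $S$, so $R_k\le D$. While $\|g_k\|>\varepsilon$ we also have

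$$a_k/a_0\le\ell_k/\tau.\tag{2.1}$$

The next lemma controls the steplengths, which (0.3) alone does not do.

**Lemma 3.** *Let H1 and H2 hold, and let $\|g_k\|>\varepsilon$ for $k\le N$. Then*

$$\sum_{k<N}\omega_k\ell_k\le\frac F{\delta\varepsilon},\qquad\sum_{k<N}\ell_k^2\le2D^2+\frac{4\Gamma DF}{\delta\varepsilon}.\tag{2.2}$$

*Proof.* The first bound follows by summing (1.7). For the second, put $\ell_0=0$ and note that $\xi_1=0$. By (1.5),

$$\|X_{k+1}\|^2-\|X_k\|^2=\ell_k^2+2\xi_k\ell_k\ge\ell_k^2-\tfrac14(\ell_{k-1}^2+\ell_k^2)-2\Gamma D\omega_k\ell_k.$$

Summation gives $D^2\ge\frac12\sum_{k<N}\ell_k^2-2\Gamma DF/(\delta\varepsilon)$. □

We now bound the loss of angle in one iteration. Define

$$\psi_k=\big(|\xi_k|-\Gamma R_k\omega_k\big)_+,\qquad E_k=\begin{cases}\Gamma D\omega_k,&a_k>a_0,\\0,&a_k\le a_0.\end{cases}$$

**Lemma 4.** *Let H1 and H2 hold, let $\|g_k\|,\|g_{k+1}\|>\varepsilon$, and assume (1.8). Then*

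$$\tau\,\frac{\omega_k}{\omega_{k+1}}\le5(\psi_k-\psi_{k+1})+7\ell_k+5E_k.\tag{2.3}$$

*Proof.* Write $g$, $X$, $R$, $\hat d$ for $g_{k+1}$, $X_{k+1}$, $R_{k+1}$, $\hat d_{k+1}$. Put

$$B=|\beta_k|\|d_k\|,\qquad A=\psi_k+\ell_k+E_k.$$

From (1.1), (1.7) and (1.8),

$$B\le\|\hat d\|+\Lambda\|g\|,\qquad B=\eta_k\frac{|y_k^\top g|\,\|d_k\|}{d_k^\top y_k}\le\frac{a_k\|g\|}{2a_0\omega_k}.\tag{2.4}$$

By (1.7) and the Cauchy–Schwarz inequality, $a_k\ge(1-\sigma)\omega_k$. So the last bound in (2.4) is also a bound for $\eta_k\|g\|$. With (2.1), this gives

$$\|\hat d\|\le\frac{\ell_k\|g\|}{\tau\omega_k}.\tag{2.5}$$

Next, $X^\top u_k=\xi_k+\ell_k$, so $|X^\top u_k|$ is at most $R$ and at most $\psi_k+\ell_k+\Gamma R\omega_k$. Write $|X^\top u_k|=\zeta'+\zeta''$ with $\zeta'=\min(|X^\top u_k|,A)$. If $a_k>a_0$, then $\zeta''=0$. Otherwise $\zeta''\le\Gamma R\omega_k$. In both cases (2.4) gives

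$$B\zeta'\le A\|\hat d\|+\Lambda R\|g\|,\qquad B\zeta''\le\tfrac12\Gamma R\|g\|.$$

Since $|X^\top\hat d|\le\Lambda R\|g\|+B|X^\top u_k|$ and $\Gamma\ge4\Lambda$, we obtain

$$|X^\top\hat d|\le\Gamma R\|g\|+A\|\hat d\|.\tag{2.6}$$

Case (c) of Step 4 cannot occur, because $\hat d$ solves (0.6).

In case (a), (2.5) gives $\tau\omega_k/\omega_{k+1}\le\ell_k$, and (2.6) gives $\psi_{k+1}\le A$. Hence $\tau\omega_k/\omega_{k+1}\le\ell_k+5(A-\psi_{k+1})$, which implies (2.3).

In case (b), $\hat d-p$ lies in $Z$ and is orthogonal to $p$. Therefore $\|p\|\le\|\hat d\|$ and $|X^\top p|\le|X^\top\hat d|+\nu\|\hat d\|$. By (2.6) and $A\ge\ell_k$,

$$t\le\frac{A+\nu}{\nu+\ell_k/4}\|\hat d\|\le\frac{4A}{\ell_k}\|\hat d\|.$$

So $\|d_{k+1}\|\le5A\|\hat d\|/\ell_k$, and (2.5) gives $\tau\omega_k/\omega_{k+1}\le5A$. Finally, $\psi_{k+1}\le\ell_k/4$ by (1.6), and (2.3) follows. □

**Theorem 1.** *Let $n\ge3$, and let H1 and H2 hold.*

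(i) *With the scaled search, every direction $d_{k+1}$ of Algorithm 1 satisfies both conditions (0.6). If $\|g_k\|>\varepsilon$ for all $k\le N$, then*

$$N\le1+\frac{16L^2}{(1-\sigma)^4\varepsilon^2}\Big(98D^2+\frac{206\,\Gamma DF}{\delta\varepsilon}\Big).\tag{2.7}$$

*The same holds for the standard search if its steps are exact.*

(ii) *With the standard search and arbitrary admissible steps, the algorithm stops for every $\varepsilon>0$. Thus, if it is run with tolerance zero, either some $g_k=0$ or $\liminf\|g_k\|=0$. Conjugacy holds whenever $g_{k+1}$ and $y_k$ are linearly independent.*

*Proof.* Suppose that $\|g_k\|>\varepsilon$ for $k\le N$ and that (1.8) holds for $m\le k<N$. We use $1+\ln s\le s$ and $7s\le\frac12+\frac{49}2s^2$ in (2.3), and obtain

$$\frac12+\ln\frac{\omega_k}{\omega_{k+1}}\le\frac{5(\psi_k-\psi_{k+1})+5E_k}\tau+\frac{49\ell_k^2}{2\tau^2}.$$

By (2.1), $E_k\le\Gamma D\omega_k\ell_k/\tau$. Sum over $m\le k<N$, and use (2.2), $\omega_N\le1$ and $\psi_N\ge0$. The result is

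$$N-m\le2\ln\frac1{\omega_m}+\frac{10\psi_m}\tau+\frac1{\tau^2}\Big(98D^2+\frac{206\,\Gamma DF}{\delta\varepsilon}\Big).\tag{2.8}$$

In (i), Lemma 2 gives (1.8) at every iteration. So case (c) never occurs, and we may take $m=1$. Since $\omega_1=1$ and $\psi_1=0$, (2.8) is (2.7).

In (ii), suppose that the algorithm never stops. Lemma 3 gives $\ell_k\to0$, so $a_k\le a_0$ from some index $m$ on. Then (1.8) holds for $k\ge m$, and (2.8) bounds $N$, a contradiction. The statement about conjugacy is in Lemma 1. □

Let $\mathcal F_n(L,D)$ be the class of functions on $\mathbb R^n$ that satisfy H1 and whose gradient is $L$-Lipschitz on all of $\mathbb R^n$. In this class $F\le LD^2/2$. For $LD\ge\varepsilon$, the bound (2.7) therefore becomes

$$N\le C(\delta,\sigma,\Gamma)\,(LD/\varepsilon)^3.\tag{2.9}$$

For comparison, a steepest descent step lowers $f$ by at least $\delta(1-\sigma)\varepsilon^2/L$, by (1.7). Its bound is therefore $O((LD/\varepsilon)^2)$.

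## § 3. Lower bounds

A *conjugate rule* is a deterministic map that assigns a descent direction $d_k$ to each history $(x_i,f(x_i),g_i)_{i\le k}$ with $g_k\ne0$. It must satisfy $y_{k-1}^\top d_k=0$ whenever $k\ge2$ and $g_k$, $y_{k-1}$ are linearly independent. The rule may depend on $n$, $L$, $D$ and $\varepsilon$, and its memory is unrestricted. Algorithm 1 is such a rule once the choice of $z$ for $\nu=0$ is fixed.

We let an adversary choose triples $(x_k,f_k,g_k)$ one after another, starting from $x_1=0$ and $f_1=0$, and we interpolate them afterwards. With $u_k=d_k/\|d_k\|$, put

$$s_k=-g_k^\top u_k>0,\qquad w_k=u_k/s_k.$$

At each step the adversary chooses $\ell_k>0$ and a vector $g_{k+1}\ne0$ such that

$$x_{k+1}=x_k+\ell_ku_k,\qquad f_{k+1}=f_k-\tfrac12s_k\ell_k,\qquad g_{k+1}^\top u_k=0.\tag{3.1}$$

Such a step is exact and satisfies (0.3) and (0.4) for both searches. It also makes $g_{k+1}$ and $y_k$ linearly independent, since $u_k^\top y_k\ne0$. The rule must therefore answer with

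$$g_k^\top w_{k+1}=g_{k+1}^\top w_{k+1}=-1,\qquad\text{and in particular }s_{k+1}\le\|g_k\|.\tag{3.2}$$

We call a set of triples *$K$-compatible* if, for all $i<j$,

$$\|g_i-g_j\|\le K\|x_i-x_j\|,\qquad|f_i-f_j-g_j^\top(x_i-x_j)|\le K\|x_i-x_j\|^2.\tag{3.3}$$

**Lemma 5.** *Let finitely many $K$-compatible triples satisfy $x_1=0$, $f_1=0$, $\|g_1\|\le K$ and $\|x_i\|\le R$, where $R\ge1$. Then they are interpolated by some $f\in\mathcal F_n(L_1,4R)$, where $L_1$ depends only on $K$ and $n$.*

*Proof.* By the theorem of Wells [17], the triples are interpolated by a function $\tilde f$ with an $L_0$-Lipschitz gradient provided that, for all $i,j$,

$$f_j-f_i-\tfrac12(g_i+g_j)^\top(x_j-x_i)\le\frac{L_0}4\|x_i-x_j\|^2-\frac{\|g_i-g_j\|^2}{4L_0}.$$

By (3.3), the left side has modulus at most $\frac32K\|x_i-x_j\|^2$. So $L_0=7K$ is admissible.

Fix a smooth function $\chi$ that equals 1 for $\|x\|\le3/2$ and 0 for $\|x\|\ge2$. Put

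$$f(x)=\|x\|^2+\chi(x/R)\big(\tilde f(x)-\|x\|^2\big).$$

For $\|x\|\le2R$, the bracket is $O(R^2)$ and its gradient is $O(R)$. Hence $\nabla f$ has a Lipschitz constant independent of $R$. Outside this ball, $f>0=f(x_1)$. □

The next lemma shows how the adversary can prescribe one component of the next direction.

**Lemma 6.** *Let $g_k=\gamma_kh_k$ with $\gamma_k\in\mathbb R$, let $\gamma_{k+1}\ne0$, and let $v_k^\top w_k\ne0$. Put*

$$h_{k+1}=h_k+\frac{v_k}{\gamma_k\,v_k^\top w_k},\qquad g_{k+1}=\gamma_{k+1}h_{k+1}.\tag{3.4}$$

*Then $g_{k+1}^\top u_k=0$. If $h_{k+1}\ne0$, the next direction satisfies*

$$v_k^\top w_{k+1}=\kappa_k\,v_k^\top w_k,\qquad\kappa_k=1-\gamma_k/\gamma_{k+1}.\tag{3.5}$$

*If the steps $i,\dots,j-1$ have the form (3.1), (3.4), then*

$$\begin{aligned}\|g_i-g_j\|&\le|\gamma_i-\gamma_j|\,\|h_j\|+|\gamma_i|\,\|h_i-h_j\|,\\|f_i-f_j-g_j^\top(x_i-x_j)|&\le\sum_{k=i}^{j-1}\ell_k\big(s_k+|\gamma_j|\,\|h_j-h_{k+1}\|\big).\end{aligned}\tag{3.6}$$

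*Proof.* Since $h_k^\top w_k=-1/\gamma_k$, we have $h_{k+1}^\top w_k=0$. By (3.2), $h_k^\top w_{k+1}=-1/\gamma_k$ and $h_{k+1}^\top w_{k+1}=-1/\gamma_{k+1}$. Multiplying (3.4) by $w_{k+1}^\top$ gives (3.5).

The first bound in (3.6) is the triangle inequality. The second follows from (3.1) and the identity $h_j^\top(x_j-x_i)=\sum_{k=i}^{j-1}\ell_k(h_j-h_{k+1})^\top u_k$. □

The factors $\gamma_k$ must depend on the position in a Lipschitz way, although the rule chooses the directions. Put $G=10^5$.

**Lemma 7.** *There are a bounded Lipschitz function $\gamma:\mathbb R^n\to\mathbb R$ and a number $c_0=c_0(n)>0$ with the following property. On every segment of length 1, $\gamma$ takes each of the values $1$, $-1$, $G$ on a set of length at least $c_0$.*

*Proof.* The function $\Phi(x)=4(n+1)^2\operatorname{dist}(x,\mathbb Z^n)^2$ is Lipschitz, with a constant $L_\Phi$ that depends only on $n$. A unit segment is cut by the hyperplanes $x^{(j)}\in\mathbb Z+\frac12$ into at most $n+1$ pieces. On a piece of length at least $1/(n+1)$, $\Phi$ is a quadratic in the arclength with leading coefficient $4(n+1)^2$. Its range therefore contains an interval of length 1.

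Let $\varphi$ be a Lipschitz function of period 1 that equals $1$, $-1$ and $G$ on three intervals of length $1/4$. Take $\gamma=\varphi\circ\Phi$ and $c_0=1/(4L_\Phi)$. □

We can now hold any rule for $T$ steps in a ball of radius $O(\sqrt T)$, at a bounded cost in function value.

**Lemma 8.** *Suppose that a step from a point with gradient norm at most $K_0$ ends at a point $Q$ with $\gamma(Q)=1$. For every $T$, the adversary can choose the gradient at $Q$ and $T$ further steps, all satisfying (3.1), with the following properties.*

- *The $T+1$ iterates lie within distance $\sqrt{13T}$ of $Q$.*
- *Their gradient norms lie in $[1,K]$.*
- *The total decrease over the $T$ steps is at most $K$.*
- *The $T+1$ triples are $K$-compatible.*

*Here $K$ depends only on $n$ and $K_0$.*

*Proof.* Number these iterates $0,\dots,T$, with $x_0=Q$. Put

$$Y_i=x_i-Q,\qquad\xi_i=Y_i^\top u_i,\qquad W_i=(1+|\xi_i|)\|w_i\|.$$

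Let $\gamma_0=1$, and take $g_0=h_0$ orthogonal to the incoming direction. The norm of $h_0$ is fixed below. Whatever it is, (3.2) gives $W_0\ge1/K_0$.

Once $u_i$ is known, choose $\gamma_{i+1}$ and a number $b_i$ as follows.

| Case | $\gamma_{i+1}$ | $b_i$ | $\kappa_i$ |
|---|---|---|---|
| $i$ even | $G$ | $6$ | $\ge1/2$ |
| $i$ odd, $\xi_i\le0$ | $-1$ | $2$ | $1+G$ |
| $i$ odd, $\xi_i>0$ | $1$ | $-2$ | $1-G$ |

Next choose $\ell_i\in(0,1]$ so that

$$\gamma(x_{i+1})=\gamma_{i+1},\qquad\|x_{i+1}-x_j\|\ge c_02^{-j}/8\quad(0\le j\le i).\tag{3.7}$$

This is possible by Lemma 7, because the excluded balls cover a length of at most $c_0/2$ on the ray. Finally, use (3.4) with $v_i=b_iu_i-Y_{i+1}$.

We prove by induction that $\xi_i\le2$ for even $i$ and $\xi_i\le6$ for odd $i$. We have $\xi_0=0$. Given the claim for $i$, the number $v_i^\top u_i=b_i-\xi_i-\ell_i$ has the sign of $\kappa_i$ and modulus at least $1+|\xi_i|$, in each row of the table. So (3.5) gives

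$$0<|\kappa_i|W_i\le v_i^\top w_{i+1}=(b_iu_i^\top u_{i+1}-\xi_{i+1})\|w_{i+1}\|\le6W_{i+1}.$$

In particular $\xi_{i+1}<|b_i|$, which proves the claim for $i+1$.

It follows that $\|Y_{i+1}\|^2=\|Y_i\|^2+2\xi_i\ell_i+\ell_i^2\le\|Y_i\|^2+13$. This gives the bound on the radius.

The displayed inequality also shows that $W_{i+1}\ge W_i/12$ and $W_{i+2}\ge(G-1)W_i/72\ge256W_i$. Hence $W_i\ge16^i/(192K_0)$. Moreover,

$$s_i\le\frac{1+\sqrt{13i}}{W_i},\qquad\|h_{i+1}-h_i\|\le\frac{6+\sqrt{13(i+1)}}{W_i}.$$

Both quantities are therefore at most $K_18^{-i}$, where $K_1$ depends only on $K_0$. Take $\|h_0\|=1+2K_1$. Then $1\le\|h_i\|\le1+4K_1$ at every stage. This justifies the use of (3.5) in the induction, and it gives the bounds on the gradients and on the decrease.

Finally, let $i<j$. By (3.7), $8^{-i}$ is at most a constant times each of $\|x_i-x_j\|$ and $\|x_i-x_j\|^2$. Also $|\gamma_i-\gamma_j|$ is at most a constant times $\|x_i-x_j\|$. Hence (3.6) implies (3.3). □

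**Theorem 2.** *For every $n\ge3$ there are constants $c_n,C_n>0$ with the following property. Let $LD/\varepsilon\ge C_n$. For every conjugate rule there are a function $f\in\mathcal F_n(L,D)$ and a run of the rule on $f$ such that*

$$\|g_k\|>\varepsilon\qquad\text{for all }k\le c_n\,(LD/\varepsilon)^{3-2/n}.$$

*All steps of this run are exact, and they are admissible for both the standard and the scaled search.*

*Proof.* We first work with gradient norms at least 1, and rescale at the end. The letter $C$ denotes constants that depend only on $n$.

*The route.* Let $M$ be a large integer and $\rho=M^{n-1}$. List the points of $100\rho\,\{0,\dots,M-1\}^n$ as $z_0=0,z_1,\dots,z_{M^n-1}$, so that consecutive points are lattice neighbours and the last coordinate never decreases. The usual back-and-forth ordering does this. Each layer contains $\rho$ points, so

$$|j-j'|\le\rho\Big(1+\frac{\|z_j-z_{j'}\|}{100\rho}\Big).\tag{3.8}$$

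The run is divided into phases $j=1,\dots,M^n-1$. Phase $j$ starts at a point $P_j$ within $20\rho$ of $z_{j-1}$, with $P_1=0$. It follows a narrow valley towards $z_j$ and then applies Lemma 8.

*The axis of the valley.* Put $H=\|z_j-P_j\|\le120\rho$. We choose a unit vector $e$ within $1/12$ of $(z_j-P_j)/H$, and put $I_j=[P_j,P_j+He]$. The segment $I_j$ ends within $10\rho$ of $z_j$.

For $j\ge2$, let $u$ be the direction of the step that arrives at $P_j$. Let $\Pi$ be a two-dimensional linear subspace with $I_{j-1}\subset P_j+\Pi$. We require

$$\operatorname{dist}(e,\Pi)\ge\theta,\qquad\operatorname{dist}(e,\mathbb Ru)\ge\theta.\tag{3.9}$$

Since $n\ge3$, the measure of the excluded part of the unit sphere tends to zero with $\theta$, uniformly in $\Pi$ and $u$. So (3.9) can be met with a fixed $\theta=\theta(n)\in(0,1)$. Put $\lambda=\theta/20$.

Let $\pi$ be the orthogonal projection on $e^\perp$. Assign to $P_j$ the gradient

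$$g^*=-e+\frac{u^\top e}{\|\pi u\|^2}\,\pi u,$$

or $g^*=-e$ if $j=1$. Then $\|\pi g^*\|\le1/\theta$, and $g^*\perp u$ for $j\ge2$.

*The valley.* Let $f^*$ be the value at $P_j$. For a constant $\mu>0$ to be chosen, define

$$V(x)=f^*+g^{*\top}(x-P_j)+\frac{\|\pi(x-P_j)\|^2}{2\mu\rho},\qquad\Omega=\{x:V(x)\le f^*,\ e^\top(x-P_j)\le H\}.$$

For $x\in\Omega$, the number $r=\|\pi(x-P_j)\|$ satisfies

$$\frac{r^2}{2\mu\rho}-\frac r\theta\le e^\top(x-P_j)\le120\rho.$$

Hence $r\le(2\mu/\theta+\sqrt{240\mu})\rho$ and $e^\top(x-P_j)\ge-\mu\rho/(2\theta^2)$. Fix $\mu=\mu(n)$ so small that $\Omega$ lies within $\lambda\rho$ of $I_j$. On $\Omega$ we then have $1\le\|\nabla V\|\le C$ and $V\ge f^*-C\rho$.

As long as the minimizer of $V$ along the search ray exists and lies in $\Omega$, the adversary moves there and reports the value and gradient of $V$. These steps satisfy (3.1), because $V$ is quadratic. Denote these iterates, including $P_j$, by $\mathcal V_j$.

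*The end of the phase.* At the first step where this fails, $e^\top u_k>0$, and the ray meets the hyperplane $e^\top(x-P_j)=H$ at a point $x'\in\Omega$. This point is within $\lambda\rho$ of $P_j+He$. Using Lemma 7, the adversary ends the step at

$$Q_j=x'+tu_k,\qquad\rho\le t\le\rho+1,\qquad\gamma(Q_j)=1.$$

Since $e^\top u_k>0$, we have $\|tu_k+t'e\|\ge\rho$ for all $t'\ge0$. Therefore

$$\operatorname{dist}(Q_j,I_j)\ge(1-\lambda)\rho.\tag{3.10}$$

The adversary now applies Lemma 8 with $T=\lfloor\lambda^2\rho^2/13\rfloor$. This produces a set $\mathcal T_j$ of iterates within $\lambda\rho$ of $Q_j$. Except in the last phase, one more step of length $\rho/4$ defines $P_{j+1}$.

The set $\mathcal T_j$ and the point $P_{j+1}$ lie within $20\rho$ of $z_j$, so the construction can continue. All gradient norms lie in $[1,C]$. The value falls by at most $C\rho$ in each phase, including the step to $P_{j+1}$.

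*Separation.* We claim that points of two different sets among the $\mathcal V_j$ and $\mathcal T_j$ are at least $\theta\rho/10$ apart.

The set $\mathcal V_j$ lies within $21\rho$ of the lattice edge $[z_{j-1},z_j]$, and $\mathcal T_j$ lies within $20\rho$ of $z_j$. Disjoint lattice edges or vertices are at least $100\rho$ apart. So only three pairs need checking.

1. For $\mathcal V_j$ and $\mathcal T_j$, (3.10) gives a distance of at least $(1-3\lambda)\rho$.
2. For $\mathcal V_j$ and $\mathcal V_{j+1}$, (3.10) gives $\operatorname{dist}(P_{j+1},I_j)\ge\rho/2$. By (3.9), the point of $I_{j+1}$ at distance $t$ from $P_{j+1}$ is at least $\max(\theta t,\rho/2-t)\ge\theta\rho/4$ from $I_j$. So the two sets are at least $\theta\rho/4-2\lambda\rho$ apart.
3. For $\mathcal T_j$ and $\mathcal V_{j+1}$, the last point of $\mathcal T_j$ is $P_{j+1}-\rho u/4$. By (3.9) it is at least $\theta\rho/4$ from $I_{j+1}$. So the two sets are at least $\theta\rho/4-3\lambda\rho=\theta\rho/10$ apart.

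*Compatibility.* Within $\mathcal V_j$, the data come from a quadratic with Hessian norm at most $1/\mu$. Within $\mathcal T_j$, compatibility is given by Lemma 8.

Now let $x$ and $\tilde x$ lie in different sets, belonging to phases $j$ and $j'$. By the separation, $\rho\le C\|x-\tilde x\|$, and hence $\|z_j-z_{j'}\|\le C\|x-\tilde x\|$. Then (3.8) gives $1+|j-j'|\le C\|x-\tilde x\|$. The values at the two points thus differ by at most

$$C\rho(1+|j-j'|)\le C\|x-\tilde x\|^2.$$

The gradients are bounded and $\|x-\tilde x\|\ge\theta/10$. So (3.3) holds for all pairs, with $K=C$.

*Counting.* Either the rule stays in some valley for ever, or all phases are completed. In both cases we obtain at least

$$N=(M^n-1)T\ge M^{3n-2}/C$$

iterates, all in a ball of radius $R=CM^n$. Apply Lemma 5 to the first $N$ triples. Since the rule is deterministic, it reproduces these iterates on the resulting function $f\in\mathcal F_n(L_1,4R)$.

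Finally, put $a=2\varepsilon L_1/L$ and pass to the function $2\varepsilon a\,f(x/a)$. A change of units maps conjugate rules to conjugate rules and preserves (3.1), so we run the construction against the given rule expressed in the new units. The rescaled function lies in $\mathcal F_n(L,4Ra)$, and its gradient norms at the iterates are at least $2\varepsilon$. Take the largest $M$ with $4Ra\le D$. Then $M^n\ge LD/(C\varepsilon)$, which gives the stated count. □

Together, (2.9) and Theorem 2 determine the exponent. If $p<3$, no conjugate rule has a bound $C(n)(LD/\varepsilon)^p$ in any dimension $n\ge3$ with $n>2/(3-p)$. Algorithm 1 with the scaled search attains $p=3$, with a constant independent of $n$. Also, $3-2/n>2$ for every $n\ge3$, so in the worst case every conjugate rule is slower than steepest descent.

The proof of Theorem 2 uses conjugacy only after exact steps. It therefore also covers descent methods that impose the condition of Dai and Liao [9].

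Our last result shows that the standard search cannot replace the scaled one in (2.7).

**Theorem 3.** *Let $n\ge2$. There is a constant $C=C(n,\sigma)$ with the following property. If $LD/\varepsilon\ge C$, then for every conjugate rule and every $N$ there are $f\in\mathcal F_n(L,D)$ and a run with standard strong Wolfe steps such that $\|g_k\|>\varepsilon$ for all $k\le N$.*

*Proof.* Take $\|g_1\|=2/\sigma$, $\ell_1=1$ and $f_2=-s_1/2$. Put $g_2=\sigma g_1+\zeta v$, where $v\perp u_1$ is a unit vector and $\zeta>0$ is small. This step satisfies the standard conditions, and $g_2$, $y_1$ are linearly independent. Conjugacy then gives $s_2=|g_1^\top u_2|\le\zeta/(1-\sigma)$.

For $k\ge2$ use (3.1) and (3.4) with

$$h_2=g_2,\quad\gamma_2=1,\quad\ell_k=4^{1-k},\quad\gamma_{k+1}=\gamma_k+\ell_k,\quad v_k=u_k.$$

Then $\kappa_k\ge\ell_k/2$. So (3.5) gives $s_{k+1}\le2s_k/\ell_k$, and (3.4) gives $\|h_{k+1}-h_k\|\le s_k$. For fixed $N$, all these quantities are $O(\zeta)$ for $k\le N$. In particular $\|g_k\|\ge1$ when $\zeta$ is small.

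For $2\le i<j$ we have $\|x_i-x_j\|\ge2\ell_i/3$ and $|\gamma_i-\gamma_j|\le4\ell_i/3$. We also have $2/3\le\|x_i-x_1\|\le4/3$. By (3.6), for small $\zeta$ the first $N$ triples are $K$-compatible, with $K$ depending only on $\sigma$. Apply Lemma 5 with $R=2$, and rescale as in Theorem 2. □

## § 4. Conclusion

For $n\ge3$, a bounded level set and a Lipschitz gradient, the sufficient descent and conjugacy conditions can be kept at every iteration while reaching $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-3})$ iterations. This uses the scaled strong Wolfe search, and some condition beyond the standard search is necessary. Among deterministic conjugate rules, the exponent 3 is the least one valid in all dimensions.

In a fixed dimension, we have only located the optimal exponent between $3-2/n$ and $3$. The bounds count iterations, not function evaluations within the line search. In the lower bounds the adversary selects the admissible steps, so they do not apply to a rule tied to one particular line search procedure. The numerical performance of Algorithm 1 has not been tested.
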